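# The Range of Validity of the One-Step Approximation in MDL Source Enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract**—Analyses of minimum description length (MDL) source enumeration replace the probability of missed detection by the probability that order $d-1$ beats the true order $d$. We ask when this is legitimate for every source configuration. We assume complex white Gaussian noise, Gaussian or deterministic signals, $L\le n/2$ sensors, and $n\to\infty$ snapshots. When $d\to\infty$, the worst-case error tends to 0 if $d$ stays a fixed factor below an explicit critical number, and to 1 if it stays a fixed factor above. For $L\log n=o(n)$, the transition is at $d=32L/(9\log n)$. For fixed $d\ge2$, the error vanishes if and only if $L/\log n\to\infty$. We also show that a growing number of equal sources, of the order of the critical number, is lost gradually, with a partial jump, or all at once, and we locate both transitions.

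## I. Introduction and Preliminaries

The MDL rule [1] counts the sources seen by an array by minimizing a criterion $\Lambda(k)$ over all candidate orders. A miss occurs when the minimizer is below the true order $d$. The standard analyses [2]–[5] calculate the probability of the simpler event $\Lambda(d-1)<\Lambda(d)$. We call this the *one-step approximation*. The analysis of Haddadi *et al.* [5] adopts it on the ground that losing one of two sources is far likelier than losing both, and proposes the same procedure for any $d$.

Performance bounds were given in [6], and the role of eigenvalue dispersion was described qualitatively in [7]. Delmas and Meurisse [8] treated noncircular and non-Gaussian sources. As we recall, they also warned about nearly equal signal eigenvalues, and we do not claim that qualitative point as new. High-dimensional consistency results [9]–[11] concern a bounded or slowly growing $d$. When $L$ is proportional to $n$, they require signal eigenvalues of order $\log n$. To our knowledge, the range in which the one-step approximation holds has not been determined.

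Two effects compete. Once a source is absorbed into the noise estimate, the next source faces a higher threshold, so one miss can start a cascade. On the other hand, sample eigenvalues repel, so the next source appears stronger than the last. For $L\le n/2$ and large $n$, we find the number of sources $d_*$ at which the first effect overtakes the second (Theorem 2). We also describe how equal sources are lost on either side of $d_*$ (Theorem 3). When $d$, $L-d$ and $n$ are proportional, equal sources must be as strong as a power of $n$ to be counted (Theorem 4).

The main tool compares all gaps between the signal eigenvalues with those of the Gaussian unitary ensemble (GUE). It adapts the gap monotonicity of Dyson Brownian motion, due to Tsai [12] and also used by Mangoubi and Vishnoi [13], to a cluster of singular values in the presence of a noise subspace.

The data are $X=AS+V\in\mathbb C^{L\times n}$, where $A$ has rank $d$ and $V$ has independent $\mathcal{CN}(0,1)$ entries. In the *stochastic* model, the columns of $S$ are independent $\mathcal{CN}(0,P)$ vectors, independent of $V$. In the *deterministic* model, $S$ is fixed and $P=SS^{H}/n$. The nonzero eigenvalues $\mu_1\ge\dots\ge\mu_d>0$ of $APA^{H}$ are called the *levels*. For a given $A$, any levels can be produced by a suitable $P$.

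Let $l_1>\dots>l_L$ be the eigenvalues of $\hat R=XX^H/n$. Let $a_k$ and $g_k$ be the arithmetic and geometric means of $l_{k+1},\dots,l_L$. The estimate $\hat d$ minimizes

$$\Lambda(k)=n(L-k)\log\frac{a_k}{g_k}+\frac\kappa2\,k(2L-k),\qquad 0\le k<L,\tag{1}$$

with $\kappa=\log n$. As in [2], [5], with $m=L-k$,

$$\Lambda(k)-\Lambda(k+1)=n\log Q_m\Big(\frac{l_{k+1}}{a_{k+1}}\Big)-\kappa\Big(m-\frac12\Big),\qquad Q_m(y)=\frac1y\Big(1+\frac{y-1}m\Big)^m.\tag{2}$$

The function $Q_m$ increases on $y\ge1$. With $\psi(w)=w-\log(1+w)$,

$$\psi(w)-\frac{w^2}{2m}\le\log Q_m(1+w)\le\psi(w),\qquad w\ge0.\tag{3}$$

Our object of study is

$$\mathcal E=\sup_{\mu_1,\dots,\mu_d}|p_m-\tilde p_m|,\qquad p_m=\Pr(\hat d<d),\qquad \tilde p_m=\Pr\big(\Lambda(d-1)<\Lambda(d)\big).$$

Throughout, $n\to\infty$ and $2\le d<L\le n/2$. The quantities $L$, $d$ and the levels may depend arbitrarily on $n$, so we pass to subsequences freely. All results hold in both signal models. "W.h.p." means with probability tending to one. Theorems 1–3 are proved for any weight $\kappa\asymp\log n$, which is needed in Appendix D.

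## II. Statistical Properties of Eigenvalues

Put $q=L-d$ and $\tau=q\kappa/n$, and let $\theta>0$ solve $\psi(\theta)=\tau$. Define

$$T=1+\theta,\qquad \phi=\frac\theta T,\qquad \eta=\sqrt{\frac qn},\qquad \omega^2=\begin{cases}T^2/n&\text{(stochastic)}\\ (1+2\theta)/n&\text{(deterministic).}\end{cases}$$

Here $\omega^2$ is the variance given in [5] for an isolated signal eigenvalue of size $T$. The critical number of sources is

$$d_*=\Big(\frac{4q\phi\omega}{\tau+\theta^2}\Big)^2.\tag{4}$$

Since $\tau\asymp\theta^2/T$, we have

$$T=O(1+\tau),\qquad \eta\asymp\frac{\theta}{\sqrt{T\kappa}},\qquad \eta=O(\phi),\qquad \frac{cq}{\kappa T^2}\le d_*\le\frac{Cq}{\kappa T}.\tag{5}$$

Most of the analysis takes place under the condition

$$Td=o(q).\tag{S}$$

By (5), (S) holds whenever $d=O(d_*)$. It implies

$$\omega\sqrt d\le T\sqrt{d/n}=o(\theta),\qquad \sqrt T\,\eta=o(\theta).\tag{6}$$

### A. Noise Eigenvalues

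**Lemma 1.** Suppose $d=O(q)$.

(a) The eigenvalue $l_L$ is bounded away from zero w.h.p. Both $l_L$ and $l_{d+1}$ are $1+O_P(\eta)$, and $a_d=1+O_P(\eta d/q)$.

(b) W.h.p., $\Lambda(k)>\Lambda(d)$ for every $k>d$.

*Proof:* See Appendix A.

### B. Signal Eigenvalues

List the normalized signal eigenvalues in increasing order:

$$y_i=l_{d+1-i}/a_d,\qquad i=1,\dots,d.$$

**Lemma 2.** Assume (S), and write $\mu=\mu_d$.

(a) We have $y_1=1+\mu+o_P(\theta+\mu)$. If all levels are equal, the same holds for $y_d$.

(b) For equal levels there is a deterministic function $\bar y(\mu)$ such that $y_1=\bar y(\mu)+O_P(\omega)$ whenever $\mu\sim\theta$. Every sequence $T+o(\theta)$ equals $\bar y(\mu)$, for large $n$, for some $\mu\sim\theta$.

*Proof:* See Appendix A.

Let $G$ be a $d\times d$ GUE matrix with $E|G_{ij}|^2=1$ and eigenvalues $z_1<\dots<z_d$. Let $x(t)$, $0\le t\le1$, be the quantile function of the semicircle law on $[-2,2]$. The next theorem shows that, asymptotically, no choice of levels packs the $y_i$ more tightly than a GUE spectrum.

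**Theorem 1.** Assume (S) and $\mu_d\sim\theta$.

(a) For every $\delta>0$ there is a coupling under which, w.h.p.,

$$y_{i+1}-y_i\ge(1-\delta)\,\omega\,(z_{i+1}-z_i)\qquad\text{for all } i<d.$$

(b) If all levels are equal, then $y_d-y_1=O_P(\omega\sqrt d)$. If also $d\to\infty$, then uniformly in $i$,

$$y_i-y_1=\omega\sqrt d\,\big(2+x(i/d)+o_P(1)\big).$$

*Proof:* See Appendix B.

**Lemma 3.** Fix $\rho<1$ and let $d\to\infty$. W.h.p.,

$$\sum_{i\le j}(z_i-z_1)\ge\frac{2\rho\,j(j-1)}{\sqrt d}\qquad\text{for all } j\le d.$$

*Proof:* See Appendix C.

## III. Probability of Missed Detection

### A. Method of Calculation

Put $D_j=(\Lambda(d-j)-\Lambda(d))/n$ and $b_j=(q+y_1+\dots+y_j)/(q+j)$, with $D_0=0$ and $b_0=1$. From (1) and (2),

$$D_j=(q+j)\log b_j-\sum_{i\le j}\log y_i-\tau j\Big(1+\frac j{2q}\Big),\tag{7}$$

$$D_j-D_{j-1}=\log Q_{q+j}\Big(\frac{y_j}{b_{j-1}}\Big)-\tau\Big(1+\frac{2j-1}{2q}\Big).\tag{8}$$

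When $d=O(q)$, Lemma 1(b) gives

$$p_m-\tilde p_m=\Pr(\mathcal C)+o(1),\qquad \mathcal C=\{D_1\ge0,\ \min_{j\le d}D_j<0\}.\tag{9}$$

Let $y_*>1$ be the value of $y_1$ at which $D_1=0$. Under (S) we have $\theta^2/q=o(\tau)$. Hence (3) and the convexity of $\psi$ give $T\le y_*\le T+o(\theta)$.

Below, $\doteq$ means equality after each displayed term on the right is multiplied by its own factor $1+o(1)$, uniformly in $j$.

**Lemma 4.** Assume (S).

(a) If $y_i=T+o(\theta)$ uniformly in $i$, then

$$\frac{D_j-D_{j-1}}\phi\doteq(y_1-y_*)+(y_j-y_1)-\frac{4\omega(j-1)}{\sqrt{d_*}},\tag{10}$$

$$\frac{D_j}\phi\doteq j(y_1-y_*)+\sum_{i\le j}(y_i-y_1)-\frac{2\omega j(j-1)}{\sqrt{d_*}}.\tag{11}$$

(b) For large $n$, if $\tilde y_i\le y_i$ and $1+\theta/2\le\tilde y_i\le1+2\theta$ for all $i$, then $D_j(y)\ge D_j(\tilde y)$.

*Proof:* For $q<m\le L$ and $w\sim\theta$,

$$\partial_w\log Q_m(1+w)=\frac{(m-1)w}{(1+w)(m+w)}\sim\phi,\qquad \partial_m\log Q_m(1+w)=O(\theta^2/q^2).$$

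Also $b_{j-1}-1\doteq(j-1)\theta/q=o(\phi)$. Therefore

$$y_j-y_j/b_{j-1}\doteq T(j-1)\theta/q=o(\theta).$$

Subtract from (8) its value at $j=1$, $y_1=y_*$, which is zero. The mean value theorem gives

$$D_j-D_{j-1}\doteq\phi(y_1-y_*)+\phi(y_j-y_1)-(j-1)(\theta^2+\tau)/q.$$

By (4), this is (10). Summing gives (11).

For (b), note that $\partial D_j/\partial y_i=1/b_j-1/y_i$. The largest of $y_1,\dots,y_j$ exceeds $b_j$. Thus lowering the largest coordinates together, down to $1+2\theta$, decreases $D_j$. In the cube $[1+\theta/2,1+2\theta]^j$ we have $b_j\le1+2\theta d/q<1+\theta/2$, so every partial derivative is positive there. ∎

The last two terms of (11) are the repulsion and the cascade described in Section I.

### B. Validity of the One-Step Approximation

**Theorem 2.**

(i) If $d_*\to\infty$ and $\limsup d/d_*<1$, then $\mathcal E\to0$.

(ii) If $d\to\infty$ and $\liminf d/d_*>1$, or if $d_*\to0$, then $\mathcal E\to1$.

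(iii) If $d$ is fixed and $d_*\to\gamma\in(0,\infty)$, then $\liminf\mathcal E>0$. For $d=2$,

$$\mathcal E\to\max_{b\in\mathbb R}\ \Pr\big(\chi\le\xi+b\le\sqrt{8/\gamma}\,\big),\tag{12}$$

where $\xi\sim\mathcal N(0,1)$ and $\chi^2$ is an independent chi-square variable with three degrees of freedom.

*Proof:* See Appendix D.

If $\tau\to0$, then $\theta^2\sim2\tau$, and (4) gives $d_*\sim32q/(9\kappa)$. Hence, for $d\to\infty$ and $L\log n=o(n)$,

$$\mathcal E\to0\ \text{ if }\ \limsup\frac{d\log n}L<\frac{32}9,\qquad \mathcal E\to1\ \text{ if }\ \liminf\frac{d\log n}L>\frac{32}9.$$

By (5), $d_*\asymp q/\kappa$ when $\tau\le1$. When $\tau>1$, both quantities exceed $cn/\kappa^4$. So for fixed $d\ge2$,

$$\mathcal E\to0\iff L/\log n\to\infty.$$

In particular, for a fixed array the worst-case error tends to one as snapshots are added.

### C. Equal Sources

Equal levels arise, for example, from uncorrelated equal-power sources with orthogonal steering vectors of equal norm.

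**Theorem 3.** Let all levels equal $\mu$. Suppose $d\to\infty$ and $d/d_*\to\rho^2$ with $0<\rho<\infty$. Call $t$ *attainable* if $\hat d/d\to t$ in probability for some sequence of levels $\mu$.

(a) If $\rho\le\pi/4$, every $t\in[0,1]$ is attainable.

(b) If $\pi/4<\rho<1$, let $t_\rho$ be the unique root of $x(t)=4\rho(t-\frac12)$ in $(0,\frac12)$. Every $t\in[0,1]\setminus[t_\rho,1-t_\rho]$ is attainable. For every compact $K\subset(t_\rho,1-t_\rho)$, we have $\sup_\mu\Pr(\hat d/d\in K)\to0$.

(c) If $\rho>1$, then $\sup_\mu\Pr\big(\hat d\notin\{0,d\}\big)\to0$.

*Proof:* See Appendix E.

For $L\log n=o(n)$, a jump first appears at $d=2\pi^2L/(9\log n)$. Beyond $d=32L/(9\log n)$, in the range of the theorem, MDL reports all the sources or none.

Far above $d_*$, even the order of the detection threshold is mispredicted.

**Theorem 4.** Let $L/n\to c_0\in(0,\frac12]$ and $d/L\to\alpha\in(0,1)$, and put

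$$\varpi=\frac{c_0\,\alpha(2-\alpha)}{2(1-\alpha)}.$$

Fix $0<\epsilon<\varpi$. Then $p_m\to0$ if $\mu_d\ge n^{\varpi+\epsilon}$, and $p_m\to1$ if all levels are equal and at most $n^{\varpi-\epsilon}$. In contrast, $\tilde p_m\to0$ as soon as $\mu_d/\log n\to\infty$.

*Proof:* See Appendix E.

### D. Deterministic Signal Model

By (4), the deterministic value of $d_*$ is $1-\phi^2$ times the stochastic value. The two agree asymptotically exactly when $\tau\to0$. If $L/n\to c_0>0$ and $d=o(L)$, they differ in order:

$$d_*^{\rm sto}\sim\frac{16\,n}{\log^2n},\qquad d_*^{\rm det}\sim\frac{32\,n}{c_0\log^3n}.$$

For $d$ well between these values, $\mathcal E\to0$ for Gaussian signals while $\mathcal E\to1$ for deterministic signals.

## IV. Numerical Examples

The table evaluates (4) with $d=2$ at the array sizes used in [5]. The entries are values of the formula, not simulation results.

| $L$ | $n$ | $\theta$ | $d_*^{\rm sto}$ | $d_*^{\rm det}$ |
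|---|---|---|---|---|
| 7 | 900 | 0.30 | 2.4 | 2.3 |
| 10 | 900 | 0.39 | 3.8 | 3.5 |
| 10 | 100 | 1.12 | 4.9 | 3.5 |
| 32 | 64 | 3.44 | 14.0 | 5.6 |

The theorems are asymptotic, so these numbers are only indicative. They suggest that the transition occurs at quite small source counts. They do not conflict with the agreement reported in [5], which concerns one or two sources in particular geometries.

## V. Conclusion

For $L\le n/2$ and a growing number of sources, the one-step approximation has a sharp range of validity, given by (4). For a fixed number of at least two sources, it is uniformly accurate exactly when the array is large compared with $\log n$. The window $d/d_*\to1$, the analogue of (12) for $d\ge3$, and the case $L>n/2$ remain open.

## Appendix A: Proofs of Lemmas 1 and 2

We use two standard facts [14], [15] about a $p\times m$ matrix $W$ with independent $\mathcal{CN}(0,1)$ entries, where $p\le m$.

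- **(G1)** The bound $\|WW^H/m-I\|\le C\sqrt{p/m}$ holds in mean, and holds w.h.p. if $p\to\infty$.
- **(G2)** If $m\to\infty$ and $\limsup p/m<1$, the least eigenvalue of $WW^H/m$ is bounded away from zero w.h.p.

By unitary invariance, we may take $Y=X/\sqrt n$ to consist of $d$ signal rows $Y_s$ and $q$ pure-noise rows $Y_0$. In the stochastic model, the signal in row $i$ has independent $\mathcal{CN}(0,\mu_i/n)$ entries. In the deterministic model, it is the single entry $\sqrt{\mu_i}$ in column $i$.

*Proof of Lemma 1:* Given the signal, a unitary change of columns makes $n-d$ columns pure noise. The ratio $L/(n-d)\le L/(L+q)$ stays away from 1. So (G1) and (G2) give both lower bounds on $l_L$.

Let $l_1^0\ge\dots\ge l_q^0$ be the eigenvalues of $Y_0Y_0^H$. Interlacing gives $l_{d+i}\le l_i^0\le l_i$, so $l_{d+1}\le1+O_P(\eta)$. If $d>q$, the bound on $a_d$ follows at once. If $d\le q$, interlacing also gives

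$$0\le\operatorname{tr}Y_0Y_0^H-qa_d\le d\,(l_1^0-l_L)=O_P(d\eta).$$

Since $\operatorname{tr}Y_0Y_0^H=q+O_P(\eta)$, part (a) follows.

For $k\ge d$ we have $1\le l_{k+1}/a_{k+1}\le l_{d+1}/l_L=1+O_P(\eta)$. By (3), the first term in (2) is $O_P(q)$ uniformly in such $k$. Summing (2) gives, uniformly for $1\le m<q$,

$$\Lambda(d)-\Lambda(L-m)\le(q-m)\big[O_P(q)-\kappa(q+m)/2\big].$$

This is negative w.h.p., because $\kappa\to\infty$. ∎

*A Brownian representation.* Put $\mu=\mu_d$ and $U=1+\mu$. We construct $Y(u)$ for $u_0\le u\le U$. The first $d$ rows start from a matrix $M$ at time $u_0$. The last $q$ rows are held at zero until time $\mu$. Once started, the entries are independent complex Brownian motions with variance $1/n$ per unit time.

- In the deterministic model, $u_0=\mu$ and $M$ is the signal part of $Y_s$.
- In the stochastic model, $u_0=0$ and row $i$ of $M$ has independent $\mathcal{CN}(0,(\mu_i-\mu)/n)$ entries.

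In both cases $MM^H\succeq u_0I$, and $Y(U)$ has the law of $Y$.

Let $s_1\le\dots\le s_d$ be the $d$ largest singular values of $Y(u)$, and let $\nu_1,\dots,\nu_q$ be the others. We claim that under (S), uniformly in $u$,

$$s_1^2\ge u-o_P(\theta+\mu),\qquad \max_k\nu_k^2\le(u-\mu)_++o_P(\theta+\mu),\tag{13}$$

and, for equal levels,

$$s_d^2\le u+o_P(\theta+\mu).\tag{14}$$

Rotate the columns so that $M$ occupies the first $d$ of them. Then $Y_s(u)=[M+B',\,B'']$, with Brownian blocks $B'$ and $B''$. By (G1) and Doob's maximal inequality, uniformly in $u$,

$$\|B'\|=O_P\big(\sqrt{Ud/n}\big),\qquad \|B''B''^H-(u-u_0)I\|=O_P\big(U\sqrt{d/n}\big).$$

Hence $Y_sY_s^H\succeq\big(u-O_P(U\sqrt{d/n})\big)I$. In the same way, $\|Y_0\|^2\le(u-\mu)_++O_P(\eta)$. Interlacing and (6) now give (13).

For equal levels, $YY^H-\operatorname{diag}(uI_d,(u-\mu)_+I_q)$ is a martingale started at zero. Given $Y_s(U)$, its terminal off-diagonal block has the law of $(Y_sY_s^H/n)^{1/2}$ times a standard $d\times q$ Gaussian matrix. Its terminal norm therefore has mean $O(U\sqrt{d/n}+\sqrt U\eta)$. This is $o(\theta+\mu)$, by (6) and $\eta^2=o(\theta)$. Doob's inequality gives (14).

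*Proof of Lemma 2:* The lower bound on $l_d$ is (13) at $u=U$. For the upper bound, delete the $d-1$ strongest rows and use interlacing and (14) with one source. For equal levels, (14) also bounds $l_1$. Since $a_d=1+o_P(\phi)$ and $(1+\mu)\phi\le\theta+\mu$, part (a) follows.

For (b), $\sqrt{l_d}$ and $\sqrt{qa_d}$ are 1-Lipschitz functions of $Y$ in the Frobenius norm. For $\mu\asymp\theta$, the entries of $Y$ are independent Gaussians of variance $O(\omega^2/T)$. By the Gaussian Poincaré inequality, both functions have variance $O(\omega^2/T)$. Set

$$\bar y(\mu)=\big(E\sqrt{l_d}\,/\,E\sqrt{a_d}\big)^2.$$

Then $y_1-\bar y=O_P(\omega+\omega\sqrt{T/q})=O_P(\omega)$. By (a) and (6), $\bar y(\mu)=1+\mu+o(\theta)$ for $\mu\asymp\theta$. Since $\bar y$ is continuous, the intermediate value theorem gives the last assertion. ∎

## Appendix B: Proof of Theorem 1

Fix a small $\delta>0$. Put $u_1=\mu+n^{-4}$ in the deterministic model and $u_1=\delta\mu$ in the stochastic model. Let $N$ be the number of moving rows, so $N=d$ for $u<\mu$ and $N=L$ for $u>\mu$.

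From time $u_1$ on, the $s_i$ are almost surely positive and distinct. They satisfy the equation of the complex Laguerre process [16], written for singular values:

$$ds_i=\frac{dW_i}{\sqrt{2n}}+\frac1{2n}\Big[\frac{n-N+\frac12}{s_i}+\sum_w\Big(\frac1{s_i-w}+\frac1{s_i+w}\Big)\Big]du.$$

The $W_i$ are independent standard Brownian motions, and $w$ runs over the other $N-1$ singular values of the moving rows. The gaps $\Delta_i=s_{i+1}-s_i$ therefore satisfy

$$d\Delta_i=\frac{dW_{i+1}-dW_i}{\sqrt{2n}}+\big(F_i(\Delta)-r_i\Delta_i\big)du,\tag{15}$$

where

$$F_i(\Delta)=\frac1{2n}\Big[\frac2{\Delta_i}-\sum_{k\le d,\ k\ne i,i+1}\frac{\Delta_i}{(s_k-s_i)(s_k-s_{i+1})}\Big],$$

$$r_i=\frac1{2n}\Big[\frac{n-N+\frac12}{s_is_{i+1}}+\sum_{w\ne s_i,s_{i+1}}\frac1{(s_i+w)(s_{i+1}+w)}+\sum_{k=1}^q\frac{\mathbf 1_{u>\mu}}{(s_i-\nu_k)(s_{i+1}-\nu_k)}\Big].$$

Each denominator in the sum defining $F_i$ has the form $H(H+\Delta_i)$, where $H$ is a sum of other gaps. Thus $F_i$ is nondecreasing in every $\Delta_k$ with $k\ne i$.

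*Bounds on $r_i$.* The first two terms of $r_i$ add up to a number between $(1-N/n)/(2s_is_{i+1})$ and $1/(2s_is_{i+1})$. For $u\ge u_1$, (13) gives $s_1^2\ge(1-o_P(1))u$. For equal levels, (14) gives $s_d^2\le(1+o_P(1))u$.

For $u>\mu$, (13) also gives $s_1-\nu_k\ge c\theta/\sqrt T$ w.h.p. The third term of $r_i$ is then $O(\eta^2T/\theta^2)=O(1/\kappa)$. Finally, $N/n\to0$ for $u<\mu$, and $N/(nu)=O(\eta^2/\theta)=O(1/\kappa)$ for $u>\mu$. Define

$$r^\pm(u)=\frac{1\pm\delta}{2u}\pm\delta\,\mathbf 1_{u>\mu}.$$

We conclude that, w.h.p., $r_i<r^+$ for all $i$ and all $u\in[u_1,U]$, including one-sided limits at $u=\mu$. For equal levels, $r_i>r^-$ holds in the same sense.

*Comparison.* With the same Brownian motions, let $\zeta^\pm$ solve

$$d\zeta_i=\frac{dW_i}{\sqrt{2n}}+\Big(\frac1{2n}\sum_{k\ne i}\frac1{\zeta_i-\zeta_k}-r^\pm\zeta_i\Big)du,$$

with $\zeta^+(u_1)=0$ and $\zeta_i^-(u_1)=2(s_i(u_1)-s_1(u_1))$. After deterministic changes of scale and time, these are Dyson Brownian motions. They have unique strong solutions, with distinct coordinates for $u>u_1$ [17, Sec. 4.3]. Their gaps $\Delta^\pm$ satisfy (15) with $r^\pm$ in place of $r_i$.

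Initially $\Delta>\Delta^+$ coordinatewise. The Brownian terms cancel in the difference, which is therefore piecewise $C^1$. Suppose some $\Delta_i-\Delta_i^+$ reaches zero, and take the first such time. Its left derivative there is

$$F_i(\Delta)-F_i(\Delta^+)+(r^+-r_i)\Delta_i>0,$$

which is impossible. Hence, w.h.p., $\Delta(U)>\Delta^+(U)$. For equal levels, the same argument gives $\Delta(U)<\Delta^-(U)$.

*Terminal laws.* By [17, Sec. 4.3], $\zeta^\pm(U)$ has the law of the spectrum of

$$c^\pm\operatorname{diag}\zeta^\pm(u_1)+\sqrt{V^\pm}\,G,$$

where $G$ is independent of the first term, $c^\pm=\exp(-\int_{u_1}^Ur^\pm)\le e^\delta$, and

$$V^\pm=\frac1{2n}\int_{u_1}^U e^{-2\int_u^Ur^\pm}du=\frac{e^{O(\delta)}}{2n}\int_{u_1}^U\Big(\frac uU\Big)^{1\pm\delta}du=(1+O(\delta))\frac{U^2-u_0^2}{4nU}.$$

In both models, $(U^2-u_0^2)/(4nU)\sim\omega^2/(4T)$. At time $U$,

$$y_{i+1}-y_i=(s_i+s_{i+1})\Delta_i/a_d\ge(2-o_P(1))\sqrt T\,\Delta_i,$$

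with asymptotic equality for equal levels. Taking $z=\zeta^+(U)/\sqrt{V^+}$ and renaming $\delta$ proves (a).

For (b), consider the initial spread $s_d(u_1)-s_1(u_1)$. It is $O_P(n^{-2})$ in the deterministic model. In the stochastic model it is $O_P(\sqrt{\delta\mu d/n})$ by (G1), with an absolute constant w.h.p. if $d\to\infty$. The upper comparison and Weyl's inequality give $y_d-y_1=O_P(\omega\sqrt d)$.

If $d\to\infty$, then $\max_i|z_i/\sqrt d-x(i/d)|\to0$ in probability [17]. The upper comparison then gives, w.h.p.,

$$y_d-y_1\le\big(4+O(\sqrt\delta)\big)\omega\sqrt d.$$

Part (a) bounds both $y_i-y_1$ and $y_d-y_i$ from below, and these two lower bounds add up to $(4-O(\delta))\omega\sqrt d$. Letting $\delta\to0$ proves (b). ∎

## Appendix C: Proof of Lemma 3

Put $J(t)=\int_0^t(2+x(u))\,du$. The function $2+x(t)-4t$ is strictly concave on $[0,\frac12]$, vanishes at $0$ and $\frac12$, and is odd about $\frac12$. Its integral from 0 is therefore nonnegative on $[0,1]$, so

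$$J(t)\ge2t^2,\qquad J(1)=2.$$

The square-root edge of the semicircle density also gives $J(t)\ge ct^{5/3}$.

We use two known facts. First, $d^{1/6}(z_2-z_1)$ converges in law to an almost surely positive variable [18]. Second, w.h.p., $|z_i-\sqrt d\,x(i/d)|\le d^{-1/15}$ for all $i$. This is a weak form of eigenvalue rigidity [19].

For $j\le d^{1/4}$, the sum in the lemma is w.h.p. at least

$$(j-1)(z_2-z_1)\ge(j-1)d^{-1/5}\ge2j(j-1)/\sqrt d.$$

For $j>d^{1/4}$, it is at least $d^{3/2}J(j/d)-Cjd^{-1/15}$. The ratio of the second term to the first is $O(j^{-2/3}d^{1/10})=o(1)$. The inequality $J(t)\ge2t^2$ finishes the proof. ∎

## Appendix D: Proof of Theorem 2

*Levels away from the threshold.* Assume (S), and suppose $\mu_d/\theta$ has a limit in $[0,\infty]$ different from 1. We show that $\Pr(\mathcal C)\to0$.

If the limit is below 1, then $y_1<y_*$ w.h.p. by Lemma 2, so $D_1<0$.

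If the limit is above 1, then $y_1\ge1+c'\theta$ w.h.p. for some $c'\in(1,2)$. Consider the constant vector $\tilde y_i=1+c'\theta$. Each argument of $Q$ in (8) is then $1+c'\theta+o(\theta)$. By (3) and convexity of $\psi$, each increment is at least $(c'-1-o(1))\tau>0$. Lemma 4(b) gives $D_j>0$ for all $j\ge1$.

*Part (i).* Condition (S) holds, and we may assume $\mu_d\sim\theta$. Under the coupling of Theorem 1, put

$$\tilde y_i=y_1+(1-\delta)\omega(z_i-z_1).$$

Then $\tilde y_i\le y_i$ w.h.p., and $\tilde y_i=T+o_P(\theta)$ uniformly, by Lemma 2 and (6). On $\{D_1\ge0\}$ we have $y_1\ge y_*$. Lemma 4 then gives, w.h.p. and for all $j$,

$$\frac{D_j}{\phi\omega}\ge(1-2\delta)\sum_{i\le j}(z_i-z_1)-(2+\delta)\frac{j(j-1)}{\sqrt{d_*}}.$$

If $d\to\infty$ and $\delta$ is small, Lemma 3 makes the right side nonnegative w.h.p. If $d$ is bounded, the same follows from $z_2>z_1$ and $d_*\to\infty$. Now apply (9).

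*Removing strong sources.* Fix $n$, take $r\le d-2$, and let $\mu_1=\dots=\mu_r\to\infty$. The $r$ largest sample eigenvalues diverge, so $\Lambda(k)\to\infty$ for $k<r$. By the Schur complement formula, the others converge to the eigenvalues of $Y'\Pi Y'^H$. Here $Y'$ consists of the remaining rows, and $\Pi$ projects onto the orthogonal complement of the $r$ strong waveforms.

In the stochastic model, $\Pi$ is independent of $Y'$. In the deterministic model, it deletes $r$ columns that carry no other signal. In either case we obtain the same model with $n'=n-r$ snapshots, $L-r$ sensors, and $d-r$ arbitrary levels. Up to a positive factor and an additive constant, (1) becomes the criterion of this model with weight $\kappa'=\kappa n'/n$. Ties have probability zero, so

$$\mathcal E(n,L,d;\kappa)\ge\mathcal E(n',L-r,d-r;\kappa').\tag{16}$$

The reduction preserves $q$, $\tau$ and $\theta$, and the condition $L\le n/2$. It multiplies $d_*$ by $n/n'\in[1,2]$.

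*Part (ii) under (S).* Take equal levels and put $\beta=\omega(d-1)/\sqrt{d_*}$. The hypotheses give $\beta/\omega\to\infty$. By (4), $\beta=O(\theta Td/q)=o(\theta)$. Lemma 2(b) therefore supplies $\mu\sim\theta$ with

$$y_1=y_*+\delta\beta+O_P(\omega).$$

Thus $D_1>0$ w.h.p. Let $\bar\Delta=d^{-1}\sum_i(y_i-y_1)$. By (11),

$$D_d/(\phi d)=\delta\beta+(1+o_P(1))\bar\Delta-2\beta+o_P(\beta).$$

If $d\to\infty$, Theorem 1(b) gives $\bar\Delta=(2+o_P(1))\omega\sqrt d$. For small $\delta$, this is at most $(2-2\delta)\beta$ w.h.p., because $\liminf d/d_*>1$. If $d$ is bounded, then $\bar\Delta=O_P(\omega)=o_P(\beta)$. In both cases $D_d<0$ w.h.p., so $\Pr(\mathcal C)\to1$.

*Part (ii) when $Td/q$ is bounded below.* First suppose $q\to\infty$. Then $q/T\to\infty$ by (5). Use (16) to retain

$$k=\max\{2,\lceil q/(T\sqrt\kappa)\rceil\}$$

sources. For large $n$ we have $k\le d$. Also $Tk=o(q)$ and $k/d_*\to\infty$. So the case just proved applies to the reduced model.

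If instead $q$ is constant, use (16) to retain two sources. In the reduced model, give both the level $\mu=b\sqrt{\kappa/n}$. The dimension is fixed, so $y_i=1+\mu+O_P(n^{-1/2})$. Expanding (7) gives, in probability,

$$\frac{2nD_j}{j\kappa}\to\frac{qb^2}{q+j}-(2q+j),\qquad j=1,2.$$

Any $b>0$ with $(q+1)(2q+1)<qb^2<(q+2)(2q+2)$ gives $\Pr(\mathcal C)\to1$.

*Part (iii).* By (16), it suffices to prove (12). Since $d_*$ is bounded, $\tau\to0$. Hence $q\asymp\kappa$, $\theta\asymp\kappa/\sqrt n$, $\omega\sim n^{-1/2}$, and (S) holds. We may again assume $\mu_2\sim\theta$.

Suppose first that $\sqrt n(\mu_1-\mu_2)\to\alpha<\infty$. Partition $Z=\hat R-E\hat R$ into signal and noise blocks. The central limit theorem and (G1) give

$$\sqrt n\,Z_{11}\Rightarrow G,\qquad \|Z\|=O_P(\eta),\qquad nZ_{12}Z_{21}=qI+O_P(\sqrt q).$$

For $i=1,2$, Weyl's inequality gives $l_i-1=\mu_2+O_P(\eta)$, which exceeds $\|Z_{22}\|$ w.h.p. By the Schur complement formula, $l_i-1$ is then the $i$th largest eigenvalue of

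$$\operatorname{diag}(\mu_1,\mu_2)+Z_{11}+Z_{12}\big((l_i-1)I-Z_{22}\big)^{-1}Z_{21}.$$

The last term equals

$$\frac q{n\mu_2}I+O_P\Big(\frac{\sqrt q}{n\theta}+\frac{q\eta}{n\theta^2}\Big)=\frac q{n\mu_2}I+o_P(n^{-1/2}).$$

Lemma 1 gives $a_2=1+o_P(n^{-1/2})$. Define

$$b=\lim\sqrt{2n}\Big(1+\frac{\mu_1+\mu_2}2+\frac q{n\mu_2}-y_*\Big).$$

For finite $b$, diagonalizing the $2\times2$ limit gives

$$\sqrt{2n}\,(y_1-y_*,\ y_2-y_*)\Rightarrow(\xi+b-\chi_\alpha,\ \xi+b+\chi_\alpha).$$

Here $\chi_\alpha$ is independent of $\xi$. It is the length of a standard Gaussian vector in $\mathbb R^3$ shifted by a vector of length $\alpha/\sqrt2$. By (11),

$$\Pr(\mathcal C)\to\Pr\big(\chi_\alpha\le\xi+b\le\sqrt{8/\gamma}\,\big).$$

For infinite $b$, (11) shows that the limit is zero. A centered ball has the largest Gaussian measure among its translates, so $\alpha=0$ maximizes the limit. By continuity in the common level, every real $b$ occurs with $\alpha=0$.

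Finally, suppose $\alpha=\infty$. We have $l_1\ge\hat R_{11}=(1+\mu_1)(1+O_P(n^{-1/2}))$. Deleting the first row and applying the same expansion to one source gives $l_2\le1+\mu_2+O_P(n^{-1/2})$. Hence $(y_2-y_1)/\omega\to\infty$ in probability. Apply Lemma 4 with $\tilde y=(y_1,\,y_1+5\omega/\sqrt\gamma)$. It shows that, w.h.p., $D_1\ge0$ implies $D_2>0$. Thus $\Pr(\mathcal C)\to0$, and (12) follows. ∎

## Appendix E: Proofs of Theorems 3 and 4

*Proof of Theorem 3:* Condition (S) holds. By Lemma 1(b), w.h.p. $d-\hat d$ minimizes $D_j$ over $0\le j\le d$.

If $\lim\mu/\theta>1$, Appendix D gives $\hat d=d$ w.h.p. If $\lim\mu/\theta<1$, then all $y_j<T$ w.h.p. By (3), all increments (8) are then negative, and $\hat d=0$.

Now let $\mu\sim\theta$, and put

$$h=2-2\rho+\lim\frac{\bar y(\mu)-y_*}{\omega\sqrt d}.$$

By Lemma 2(b) and (6), every real $h$ occurs. If $h=\pm\infty$, (10) shows that all increments have the sign of $h$, so $\hat d\in\{0,d\}$ w.h.p. For finite $h$, (10) and Theorem 1(b) give, uniformly in $j$,

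$$\frac{D_j-D_{j-1}}{\phi\omega\sqrt d}=h+f(j/d)+o_P(1),\qquad f(t)=x(t)-4\rho\Big(t-\frac12\Big).\tag{17}$$

Summing (17) shows that $1-\hat d/d$ approaches, in probability, the set of minimizers on $[0,1]$ of

$$\Psi(t)=ht+\Phi(t),\qquad \Phi(t)=\int_0^tf(u)\,du.$$

The function $f$ is odd about $\frac12$ and strictly concave on $[0,\frac12]$. It satisfies $f(0)=2\rho-2$ and $f'(\frac12)=\pi-4\rho$. Also $\Phi(1-t)=\Phi(t)$.

If $\rho\le\pi/4$, then $f$ is strictly increasing. Each $t$ is the unique minimizer for $h=-f(t)$, which proves (a).

If $\pi/4<\rho<1$, then $f$ increases to zero on $[0,t_\rho]$ and is positive on $(t_\rho,\frac12)$. So $\Phi$ is minimized exactly at $t_\rho$ and $1-t_\rho$. A point strictly between them loses to $t_\rho$ when $h\ge0$, and to $1-t_\rho$ when $h\le0$. Each $t<t_\rho$ is the unique minimizer for $h=-f(t)>0$. Symmetry handles $t>1-t_\rho$, which proves (b).

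If $\rho>1$, then $f>0$ on $[0,\frac12)$. So $\Phi$ vanishes at the endpoints and is positive inside. The only possible minimizers of $\Psi$ are $0$, when $h\ge0$, and $1$, when $h\le0$. In the first case $h+f(0)>0$, and in the second $h+f(1)<0$. By (17), the increments have a fixed sign near such an endpoint, w.h.p. The discrete minimizer is therefore the endpoint itself, which proves (c). ∎

*Proof of Theorem 4:* Lemma 1 applies, and $a_d\asymp1$ w.h.p. We claim that $y_1\ge c(1+\mu_d)$ w.h.p. By interlacing, it suffices to bound the least singular value of $Y_s$. In the stochastic model, use (G2). In the deterministic model, this singular value is at least $\sqrt{\mu_d}-C$ w.h.p., and $y_1\ge1$ covers bounded $\mu_d$. For equal levels, (G1) also gives $y_d\le C(1+\mu)$ w.h.p.

Define

$$f_j(w)=(q+j)\log\Big(1+\frac{jw}{q+j}\Big)-j\log(1+w).$$

This function is increasing in $w\ge0$ and concave in $j$. Applying Jensen's inequality to (7) gives

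$$D_j\ge f_j(y_1-1)-\tau j\Big(1+\frac j{2q}\Big).$$

The right side is concave in $j$ and vanishes at $j=0$. At $j=d$ it equals

$$q\log y_1+O(L)-(\varpi+o(1))\,q\log n.$$

If $\mu_d\ge n^{\varpi+\epsilon}$, this is positive w.h.p. Then $D_j>0$ for every $j\ge1$, so $p_m\to0$.

For equal levels $\mu\le n^{\varpi-\epsilon}$, use $b_d\le y_d$ in (7). W.h.p.,

$$D_d\le q\log(1+\mu)+O(L)-(\varpi+o(1))\,q\log n<0.$$

Together with Lemma 1(b), this gives $p_m\to1$.

Finally, $D_1=\log Q_{q+1}(y_1)-O(\log n)$, and $\log Q_{q+1}(K\log n)\sim K\log n$ for each fixed $K>0$. Since $Q_{q+1}$ is increasing, $D_1>0$ w.h.p. when $\mu_d/\log n\to\infty$. ∎

## References

[1] M. Wax and T. Kailath, "Detection of signals by information theoretic criteria," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 33, 1985.

[2] H. Wang and M. Kaveh, "On the performance of signal-subspace processing—Part I: Narrow-band systems," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 34, 1986.

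[3] Q. T. Zhang, K. M. Wong, P. C. Yip, and J. P. Reilly, "Statistical analysis of the performance of information theoretic criteria in the detection of the number of signals in array processing," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 37, 1989.

[4] E. Fishler, M. Grosmann, and H. Messer, "Detection of signals by information theoretic criteria: General asymptotic performance analysis," *IEEE Trans. Signal Process.*, vol. 50, 2002.

[5] F. Haddadi, M. Malek Mohammadi, M. M. Nayebi, and M. R. Aref, "Statistical performance analysis of MDL source enumeration in array processing," arXiv:0901.3196, 2009.

[6] W. Xu and M. Kaveh, "Analysis of the performance and sensitivity of eigendecomposition-based detectors," *IEEE Trans. Signal Process.*, vol. 43, 1995.

[7] A. P. Liavas and P. A. Regalia, "On the behavior of information theoretic criteria for model order selection," *IEEE Trans. Signal Process.*, vol. 49, 2001.

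[8] J.-P. Delmas and Y. Meurisse, "On the second-order statistics of the EVD of sample covariance matrices—Application to the detection of noncircular or/and nonGaussian components," *IEEE Trans. Signal Process.*, vol. 59, 2011.

[9] Z. Bai, K. P. Choi, and Y. Fujikoshi, "Consistency of AIC and BIC in estimating the number of significant components in high-dimensional principal component analysis," *Ann. Statist.*, vol. 46, 2018.

[10] J. Hu, J. Zhang, J. Guo, and J. Zhu, "Limiting laws and consistent estimation criteria for fixed and diverging number of spiked eigenvalues," arXiv:2012.08371.

[11] M. Drton, A. McCormack, and D. Windisch, "Asymptotics for model selection in probabilistic principal component analysis," arXiv:2608.23513.

[12] L.-C. Tsai, "Infinite dimensional stochastic differential equations for Dyson's model," *Probab. Theory Related Fields*, vol. 166, 2016.

[13] O. Mangoubi and N. K. Vishnoi, "Private covariance approximation and eigenvalue-gap bounds for complex Gaussian perturbations," arXiv:2306.16648.

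[14] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*. Cambridge Univ. Press, 2012.

[15] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.

[16] W. König and N. O'Connell, "Eigenvalues of the Laguerre process as non-colliding squared Bessel processes," *Electron. Commun. Probab.*, vol. 6, 2001.

[17] G. W. Anderson, A. Guionnet, and O. Zeitouni, *An Introduction to Random Matrices*. Cambridge Univ. Press, 2010.

[18] J. A. Ramírez, B. Rider, and B. Virág, "Beta ensembles, stochastic Airy spectrum, and a diffusion," *J. Amer. Math. Soc.*, vol. 24, 2011.

[19] L. Erdős, H.-T. Yau, and J. Yin, "Rigidity of eigenvalues of generalized Wigner matrices," *Adv. Math.*, vol. 229, 2012.
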